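\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\popcount}{\mathtt{popcnt}}
\newcommand{\isevn}{\mathrm{even}}
\newcommand{\bidirec}[2]{\textsf{Send}(#1)\parallel\textsf{Recv}(#2)}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Simple Message-passing Exclusive Scan by Rotated Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Tr\"aff showed that $p\geq 2$ processors with one-ported, send-receive
  communication can compute exclusive prefix sums under an associative
  operator $\oplus$ in $q=\ceil{\log_2(\frac{2^{q'}}{2^{q'}-1}(p-1))}$
  rounds with at most $q+q'-2$ applications of $\oplus$ per processor,
  for every $q'$ with $1\leq q'\leq\ceil{\log_2 p}$. His proof joins two
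  exclusive scan algorithms that have different invariants.

  We give a simpler proof of these bounds, which uses only the
  recurrence of the standard inclusive scan. Each sum in this recurrence
  can be formed by the holder of either of its two operands. When the
  bits of $p-1$ make the choice, every inclusive prefix sum ends up at
  the processor that needs it as its exclusive prefix sum. The algorithm
  communicates by cyclic shifts modulo $p$, including the wrap-around
  messages that Tr\"aff's algorithm avoids. It takes $\ceil{\log_2 p}$
  rounds and at most $\ceil{\log_2 p}-1$ applications of $\oplus$ per
  processor, and so meets the bounds for all $q'$ at once. For general
  operators and input-independent communication patterns, this number of
  rounds is optimal.
\end{abstract}

\section{Introduction}

In a parallel scan, each of $p\geq 2$ processors, ranked
$r=0,1,\ldots,p-1$, contributes a vector $V_r$. The vectors are combined
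element-wise and in rank order by an associative operator $\oplus$, which
need not be commutative or have inverses or a neutral element. The
operation has two variants, known in MPI~\cite{MPI} as \textsf{MPI\_Scan}
and \textsf{MPI\_Exscan}:
\begin{itemize}
\item In the inclusive scan, every processor $r$ obtains
  $V_0\oplus\cdots\oplus V_r$.
\item In the exclusive scan, every processor $r>0$ obtains
  $V_0\oplus\cdots\oplus V_{r-1}$.
\end{itemize}
We work in the fully connected, one-ported model: in one communication
round, a processor can send one vector and at the same time receive one
vector, possibly with different partners. We count the rounds and the
largest number of applications of $\oplus$ by a single processor.

Straight doubling~\cite{HillisSteele,KoggeStone,KruskalRudolphSnir} gives
the inclusive scan in
\begin{align*}
  \ell &= \ceil{\log_2 p}
\end{align*}
rounds with one application of $\oplus$ per round. The customary ways of
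making it exclusive cost either a further round, to pass each vector on
to the next rank, or a second application per round, to maintain sums
both with and without the local input. Tr\"aff interpolated between the
two. His main result~\cite[Proposition~1]{Traff26} is that, for
$1\leq q'\leq\ell$, his $q'$-doubling algorithm performs the exclusive
scan in
\begin{align}
  \label{eq:bounds}
  q=\left\lceil\log_2\left(\frac{2^{q'}}{2^{q'}-1}(p-1)\right)\right\rceil
  \text{ rounds with at most } q+q'-2 \text{ applications of $\oplus$}
\end{align}
per processor. The algorithm for $q'=2$ had appeared in~\cite{Traff25}.
The proof treats a special first round and two phases, each with its own
invariant. It converts one invariant into the other by adjusting the
communication distance, and then solves for the number of rounds. A
second algorithm, derived from an all-reduce
algorithm~\cite{BarNoyKipnisSchieber}, takes $\ell$ rounds with a number
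of applications that depends on the bits set in
$p-1$~\cite[Proposition~2]{Traff26}. For $p=2^\ell\geq 4$ and $\ell$
rounds, the two bounds are $2\ell-2$ and $2\ell-3$ applications. In the
related setting of packed homomorphic encryption, Bkakria et
al.~\cite{Bkakria} compute an exclusive scan of $2^\ell$ bit-reversed
slots by $\ell$ cyclic rotations. They also maintain two partial results,
with up to $2\ell-1$ applications.

In this note, we prove the bounds~\eqref{eq:bounds} with a different
algorithm that has one phase, one invariant and no parameter. It computes
the same partial results as the inclusive scan and changes only where
they are computed. This gives $\ell$ rounds with at most $\ell-1$
applications, so the trade-off in~\eqref{eq:bounds} disappears.
Assembling a cyclic shift from shifts by powers of two is an old device,
familiar from barrel shifters and from the all-to-all algorithm of Bruck
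et al.~\cite{Bruck}. The bits of $p-1$ also steer Tr\"aff's second
algorithm, where they determine the lengths of the partial sums. Our
observation is that the messages of the doubling rounds can carry out a
cyclic shift at no extra cost in rounds or applications.

As in~\cite{Traff26}, all processors use the same skip in a round, but we
take ranks modulo $p$, whereas Tr\"aff's algorithms send only to higher
ranks. Since his proposition names the algorithm that
attains~\eqref{eq:bounds}, the appendix also verifies the bounds for that
algorithm. Nothing else depends on the appendix.

Tr\"aff~\cite{Traff25,Traff26} asked whether $\ceil{\log_2(p-1)}$ rounds
with at most as many applications suffice. Section~\ref{sec:lower} shows
that, for general operators and input-independent communication patterns,
they do if and only if $p-1$ is not a power of two.

\section{The Rotated Doubling Exclusive Scan Algorithm}
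\label{sec:algorithm}

For $0\leq j<p$, the partial results of straight doubling are
\begin{align*}
  S_k(j) &= \bigoplus_{i=\max(0,j-2^k+1)}^{j}V_i .
\end{align*}
Thus $S_0(j)=V_j$ and $S_\ell(j)=V_0\oplus\cdots\oplus V_j$, and by
associativity
\begin{align}
  \label{eq:doubling}
  S_{k+1}(j) &=
  \begin{cases}
    S_k(j-2^k)\oplus S_k(j) & \text{if $j\geq 2^k$,}\\
    S_k(j) & \text{if $j<2^k$.}
  \end{cases}
\end{align}

Say that the processor holding $S_k(j)$ has \emph{index} $j$. The
inclusive scan evaluates~\eqref{eq:doubling} by sending each left operand
to the holder of the right operand, which leaves all indices as they are.
We may equally well send each right operand to the holder of the left
operand. Done cyclically, this advances all indices by $2^k$ modulo $p$.
For the exclusive scan, processor $r$ has to get from index $r$ to index
$r-1$, which is an advance of $p-1$. We therefore write
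\begin{align*}
  p-1 &= \sum_{k=0}^{\ell-1}b_k2^k, \qquad b_k\in\{0,1\},
\end{align*}
and reverse the direction of communication in the rounds with $b_k=1$. We
call the result, Algorithm~\ref{alg:rotated}, the \emph{rotated doubling
exclusive scan} algorithm. In the pseudo-code, $\bidirec{W,t}{T,f}$ sends
$W$ to processor $t$ while receiving $T$ from processor $f$.

\begin{algorithm}[t]
  \caption{Rotated doubling for processor $r$ with input $V$ and result
    $W$. Here $\ell=\ceil{\log_2 p}$, and $b_k$ is bit $k$ of $p-1$. The
    left and right operands of~\eqref{eq:doubling} are $L$ and $R$.}
  \label{alg:rotated}
  \begin{algorithmic}
    \Procedure{ExScan}{$V,W,\oplus$}
    \State $W,j\gets V,r$
    \For{$k=0,\ldots,\ell-1$}
    \State $s\gets 2^k$
    \If{$b_k=0$} \Comment Fetch the left operand
    \State $\bidirec{W,(r+s)\bmod p}{L,(r-s)\bmod p}$
    \State $R\gets W$
    \Else \Comment Fetch the right operand and take over its index
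    \State $\bidirec{W,(r-s)\bmod p}{R,(r+s)\bmod p}$
    \State $L,j\gets W,(j+s)\bmod p$
    \EndIf
    \State \textbf{if} $r=0$ and $k=\ell-1$ \textbf{then return}
    \Comment Processor $0$ needs no result
    \State \textbf{if} $j\geq s$ \textbf{then} $W\gets L\oplus R$
    \textbf{else} $W\gets R$
    \EndFor
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{proposition}
  \label{prop:rotated}
  For every $p\geq 2$ and every associative operator $\oplus$,
  Algorithm~\ref{alg:rotated} computes the exclusive scan in
  $\ell=\ceil{\log_2 p}$ one-ported rounds, each a cyclic shift modulo
  $p$. No processor applies $\oplus$ more than $\ell-1$ times.
\end{proposition}

\begin{proof}
  The invariant is that after $k$ rounds, processor $r$ has
  \begin{align*}
    j=\Bigl(r+\sum_{i<k}b_i2^i\Bigr)\bmod p
    \qquad\text{and}\qquad W=S_k(j),
  \end{align*}
  apart from the final $W$ of processor $0$, which is not computed. This
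  is true for $k=0$. If it is true for $k$, then processor
  $(r\pm s)\bmod p$ enters round $k$ holding $S_k((j\pm s)\bmod p)$,
  where $j$ is the index of processor $r$. For $b_k=0$, processor $r$
  therefore gets
  \begin{align*}
    L=S_k((j-s)\bmod p) \qquad\text{and}\qquad R=S_k(j).
  \end{align*}
  For $b_k=1$, it advances $j$ by $s$, and the same two equations hold
  for the new $j$. In both cases, the last line of the loop sets
  $W=S_{k+1}(j)$ by~\eqref{eq:doubling}, which proves the invariant.
  After $\ell$ rounds, each processor $r>0$ has $j=(r+p-1)\bmod p=r-1$,
  and hence $W=V_0\oplus\cdots\oplus V_{r-1}$.

  A processor applies $\oplus$ at most once per round, and processor $0$
  does not apply it in the last round. The index of any other processor
  goes from $r$ to $r-1$, so it must wrap around in some round. In that
  round, the old index $j$ is replaced by $j+s-p<s$, and $\oplus$ is not
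  applied.
\end{proof}

Table~\ref{tab:example} shows a run with six processors. The bounds
of~\cite[Proposition~1]{Traff26} now follow for all $q'$ together.

\begin{corollary}
  \label{cor:bounds}
  For $p\geq 2$, $q'\geq 1$ and $q$ as in~\eqref{eq:bounds},
  Algorithm~\ref{alg:rotated} computes the exclusive scan in at most $q$
  rounds with at most $q+q'-2$ applications of $\oplus$ per processor.
\end{corollary}

\begin{proof}
  By its definition, $q$ satisfies $2^q>p-1$. Hence $\ell\leq q$ and
  $\ell-1\leq q+q'-2$.
\end{proof}

\begin{table}[t]
  \caption{Algorithm~\ref{alg:rotated} for $p=6$, where $p-1=101_2$. An
    entry $[i,j]$ means that $W=V_i\oplus\cdots\oplus V_j$ after the
    round; $j$ is the index. A star marks an application of $\oplus$.}
  \label{tab:example}
  \begin{center}
    \begin{tabular}{ccc|llllll}
      Round $k$ & $b_k$ & From (mod $6$) &
      $r=0$ & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$ \\
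      \toprule
      start & & &
      $[0,0]$ & $[1,1]$ & $[2,2]$ & $[3,3]$ & $[4,4]$ & $[5,5]$ \\
      0 & 1 & $r+1$ &
      $[0,1]^*$ & $[1,2]^*$ & $[2,3]^*$ & $[3,4]^*$ & $[4,5]^*$ & $[0,0]$ \\
      1 & 0 & $r-2$ &
      $[0,1]$ & $[0,2]^*$ & $[0,3]^*$ & $[1,4]^*$ & $[2,5]^*$ & $[0,0]$ \\
      2 & 1 & $r+4$ &
      -- & $[0,0]$ & $[0,1]$ & $[0,2]$ & $[0,3]$ & $[0,4]^*$ \\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

For $p\geq 3$, Algorithm~\ref{alg:rotated} also meets the bound of
$\ell+\popcount(p-1)-2-\isevn(p)$ applications in $\ell$ rounds
from~\cite[Proposition~2]{Traff26}, where $\popcount$ counts the bits set
and $\isevn(p)$ is $1$ for even $p$ and $0$ otherwise. Indeed, $p-1$ has
at least one bit set, and at least two if $p\geq 4$ is even.

\section{A Lower Bound on the Number of Rounds}
\label{sec:lower}

The lower bound given in~\cite{Traff26} for the exclusive scan is
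$\ceil{\log_2(p-1)}$ rounds. The standard argument for the inclusive
scan, which is recalled there, in fact gives $\ceil{\log_2 p}$ here as
well: a processor is among its own sources of information even when its
input is not needed.

\begin{proposition}
  \label{prop:lower}
  Let $p\geq 2$, and suppose that $V_0\oplus\cdots\oplus V_{p-2}$ depends
  on each of its arguments, as it does for integer addition. Then every
  one-ported exclusive scan algorithm whose communication pattern is
  independent of the input values needs at least $\ceil{\log_2 p}$
  rounds.
\end{proposition}

\begin{proof}
  Let $K_k(r)$ consist of $r$ and all processors from which a chain of
  messages reaches $r$ within $k$ rounds. The state of $r$ after $k$
  rounds is determined by the inputs of these processors. Since $r$
  receives at most one message per round, $K_{k+1}(r)$ is the union of
  $K_k(r)$ and at most one other set $K_k(f)$, so $|K_k(r)|\leq 2^k$. On
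  termination, $K_k(p-1)$ contains $0,\ldots,p-2$ by the assumption on
  $\oplus$, and $p-1$ by definition. Hence $2^k\geq p$.
\end{proof}

This answers Tr\"aff's question for such operators and communication
patterns. If $p-1$ is not a power of two, then $\ceil{\log_2(p-1)}=\ell$,
and Algorithm~\ref{alg:rotated} does what was asked. If $p-1$ is a power
of two, then $\ceil{\log_2(p-1)}=\ell-1$ rounds are too few, however often
$\oplus$ is applied.

\section{Summary}

Reversing the direction of the straight doubling rounds at the bits set
in $p-1$, with ranks taken modulo $p$, turns the inclusive scan into the
exclusive scan. One invariant shows that $\ceil{\log_2 p}$ rounds and
$\ceil{\log_2 p}-1$ applications of $\oplus$ per processor suffice for all
$p\geq 2$, which implies the bounds~\eqref{eq:bounds} for every $q'$. As
in~\cite{Traff26}, applications are counted per processor. Different
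processors save their application in different rounds, so a chain of
dependent applications may still have length $\ceil{\log_2 p}$. We do not
claim that the count per processor is the smallest possible, and we have
not measured the algorithm in an MPI library.

\appendix
\section{The $q'$-doubling Algorithm}

For completeness, we check~\eqref{eq:bounds} for Tr\"aff's own
algorithm~\cite[Algorithm~1]{Traff26}, with $p\geq 2$ and
$1\leq q'\leq\ell$. The invariant is his. We only merge the two phases, by
means of the step $n\mapsto 2n+a$ that underlies his second algorithm.

Start with $n=0$ and with every $W_r$ the empty sum. Empty sums are never
sent, and combining a vector with one is a copy. Rounds $k=0,1,\ldots$ are
executed while $n<p-1$. Let $a=1$ if $k<q'$, and $a=0$ otherwise. In round
$k$, processor $r$ sends $W_r\oplus V_r$ (if $a=1$) or $W_r$ (if $a=0$) to
processor $r+n+a$, provided that this processor exists. The receiver adds
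the message to its $W$ from the left, and $n$ becomes $2n+a$.

After $k$ rounds, $n=2^k-1$ if $k\leq q'$, and $n=(2^{q'}-1)2^{k-q'}$ if
$k\geq q'$. The first $q'$ rounds all take place, since $2^{q'-1}<p$. The
skips are therefore $1,2,\ldots,2^{q'-1}$, followed by
$2^{q'}-1,2(2^{q'}-1),\ldots$ as long as these are below $p-1$, and the
procedure is exactly the $q'$-doubling algorithm.

Ignoring negative ranks, $W_r$ is always the sum of the $V_i$ with
$r-n\leq i<r$. Indeed, the message from $r-n-a$ contributes the range
$r-2n-a\leq i<r-n$, and it is absent only if this range contains no rank.
So $W_r$ is the exclusive prefix sum once $n\geq p-1$. By its definition,
$q$ is the least $k$ with $(2^{q'}-1)2^{k-q'}\geq p-1$, and
$q\geq\ell\geq q'$, so there are exactly $q$ rounds. A processor applies
$\oplus$ not at all in round $0$, at most twice in each of the next $q'-1$
rounds, and at most once in each of the remaining $q-q'$ rounds. This
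makes at most $q+q'-2$ applications.

\end{document}
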